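\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,cite,hyperref}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand\inner[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal penalty schemes for monotone inclusion problems under error bounds, and a complexity gap between monotone and minimax constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We determine how many operator evaluations are needed to solve $0\in Ax+Dx+N_C(x)$ to accuracy $\eps$, where $C$ is the set of zeros of a monotone and Lipschitz continuous operator $B$. If $B$ satisfies an error bound of order $\rho\ge2$, the answer is $\Theta(\eps^{-\rho})$. The forward-backward-forward penalty scheme with extrapolation from the past attains this order. No deterministic or randomized method does better, even when $B$ is cocoercive and fulfils the Fitzpatrick condition of Bo\c{t} and Csetnek. If $B$ comes from a convex-concave function, the answer drops to $\Theta(\eps^{-(\rho-1)})$, and it is attained by a new scheme that penalizes a localized duality gap. Both results are cases of a law for any number of nested constraints: the moduli of the error bounds compose. The upper and lower bounds agree without logarithmic factors, also in the strongly monotone case. In particular, projecting onto the fixed point set of a linearly regular nonexpansive mapping takes order $\eps^{-2}$ evaluations, although $O(\log(1/\eps))$ suffice to approximate some fixed point.

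\textbf{keywords:} penalty schemes, Tseng's algorithm, monotone inclusion problems, minimax problems, error bounds, oracle complexity, Fitzpatrick function.

MSC(2020): 47H05, 65K15, 90C47, 90C60

\section{Introduction}

Penalty schemes solve a constrained problem without projecting onto its constraint set. They are designed for the inclusion
\begin{equation}\label{prob}
0\in Ax+Dx+N_C(x),\qquad C=\zer B\neq\emptyset,
\end{equation}
in a real Hilbert space $\Hcal$, where $A$ is maximally monotone and $B$, $D$ are monotone and Lipschitz continuous.

In the work of Attouch, Czarnecki and Peypouquet \cite{AC,ACP}, the operator $B$ derives from a convex function. Bo\c{t} and Csetnek \cite{BC14} admitted cocoercive operators and, through Tseng's method \cite{Tseng}, merely monotone ones. Tongnoi \cite{Tongnoi} combined their scheme with extrapolation from the past \cite{Popov,MT,BSCB}, so that each iteration evaluates $B$ and $D$ only once:
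\begin{equation}\label{fbfep}
y_n=J_{\lambda_nA}(x_n-\lambda_nF_ny_{n-1}),\qquad x_{n+1}=y_n+\lambda_n(F_ny_{n-1}-F_ny_n),\qquad F_n=D+\beta_nB .
\end{equation}
The weighted averages converge weakly under a step size restriction, which keeps $\lambda_n\beta_n$ bounded, and the hypotheses
\[
(H_{fitz})\begin{cases}
(i)& A+N_C\text{ is maximally monotone and \eqref{prob} has a solution};\\
(ii)& \sum_n\lambda_n\beta_n\big[\sup_{u\in C}\varphi_B(u,p/\beta_n)-\sigma_C(p/\beta_n)\big]<+\infty\text{ for all }p\in\operatorname{ran}N_C;\\
(iii)& (\lambda_n)\in\ell^2\setminus\ell^1 .
\end{cases}
\]
Here $\varphi_B$ is the Fitzpatrick function of $B$ and $\sigma_C$ is the support function of $C$. Condition $(ii)$ is usually obtained from a growth estimate
\begin{equation}\label{growth}
\inner{Bx}{x-u}\ge\omega(d(x,C))\qquad\forall x\in\Hcal,\ u\in C,
\end{equation}
with $\omega(r)=r^\rho/\kappa$ for small $r$.

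The purpose of \eqref{fbfep} is to save evaluations. However, $(iii)$ gives $\sum_{k\le n}\lambda_k=O(\sqrt n)$, so the usual ergodic estimate is no better than $n^{-1/2}$, compared with $n^{-1}$ when one can project onto $C$. This raises the question whether the loss is caused by penalization or by the problem itself. The following bounds are known.
\begin{itemize}
\item For the minimization of a convex function over the minimizers of a smooth convex function with growth of order $\rho$, accelerated penalty methods need $O(\eps^{-\rho/2})$ evaluations \cite{CSJW}. Without any growth condition, zero-respecting methods cannot approximate the optimal value within a uniformly bounded number of steps \cite{ZCXZ}.
\item For monotone $B$, regularized extragradient methods bound the gap of the constraint by $O(n^{-\delta})$ and the outer gap by $O(n^{-(1-\delta)})$, where $0<\delta<1$ \cite{SY,DMSS}. Under weak sharpness of order $\rho\ge2$, the complexity $O(\eps^{-\rho}\ln^\rho(1/\eps))$ is obtained in \cite{DSSS}. Under \eqref{growth} and boundedness assumptions, the fast method of Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH} has an outer gap $O(n^{-(1-\delta)})$ for $1-1/\rho<\delta<1$.
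\item Several nested constraints are treated with penalties of different scales in \cite{Cabot,SKM}.
\end{itemize}
We know of no published lower bound that matches these rates for monotone $B$ under an error bound.

We answer the question for $m\ge1$ nested constraints, given by operators $B_1,\dots,B_m$ whose error bounds have moduli $\omega_1,\dots,\omega_m$. Put $\Omega_j=\omega_j\circ\dots\circ\omega_m$ and $\Omega_{m+1}=\Id$. The number of evaluations of $B_1$ that is necessary and sufficient is given by the following table. The upper and lower bounds differ only by an absolute constant in the argument of $\Omega_1$ and $\Omega_2$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $B_1$ monotone or cocoercive & $B_1$ of minimax type\\
\midrule
$\eps$-solution & $1/\Omega_1(\eps)$ & $\Omega_2(\eps)/\Omega_1(\eps)$\\[2pt]
distance $\eps$, $\gamma$-strongly monotone & $\eps^2/\Omega_1(\gamma\eps^2)$ & $\eps\,\Omega_2(\gamma\eps^2)/\Omega_1(\gamma\eps^2)$\\
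\bottomrule
\end{tabular}
\end{center}
For \eqref{prob} with $\rho=2$, the first row reads $\kappa/\eps^2$ and $\kappa/\eps$. Thus the rate $n^{-1/2}$ belongs to the problem, and no inertial or multiplier method can improve it. Neither cocoercivity nor \eqref{growth} lowers the cost, but a convex-concave structure lowers it by a factor $\eps$. For a problem with a single level, monotone and convex-concave operators have the same order of complexity $1/\eps$ \cite{Nem,OX}, and the separation found for quadratic problems in \cite{SA} is by a constant factor.

In Section \ref{sec:fbf} we extend \eqref{fbfep} to nested constraints and prove the upper bounds of the first column, with a separate count for each operator. Section \ref{sec:minimax} gives the faster scheme for minimax constraints. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:appl} collects applications.

\section{Preliminaries}

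We use the notation of \cite{BCbook}. For a nonempty closed convex set $S$, we write $P_S$, $N_S$ and $d(\cdot,S)$ for the projection, the normal cone and the distance. The resolvent of $M$ is $J_M=(\Id+M)^{-1}$. We need two standard facts \cite[Chapters 23 and 25]{BCbook}. First, if $M$ is maximally monotone with full domain and $S$ is bounded, then $M+N_S$ is maximally monotone, and its set of zeros is nonempty, closed and convex. Second, if $M$ is maximally monotone and has a zero, then $\tau\mapsto J_{\tau M}z$ is continuous on $(0,+\infty)$. It converges strongly to $P_{\overline{\operatorname{dom}}M}z$ as $\tau\downarrow0$ and to $P_{\zer M}z$ as $\tau\to+\infty$.

A \emph{modulus} is a function $\omega:[0,+\infty)\to[0,+\infty)$ with $\omega(0)=0$ such that $\omega(r)/r^2$ is positive, nondecreasing and at most $10^{-5}$ on $(0,+\infty)$. The numerical bound only simplifies Section \ref{sec:lower}; an error bound can always be weakened by a constant factor. We put $\psi(r)=\omega(r)/r$ and $\psi(0)=0$. The \emph{modulus of order} $\rho\ge2$ is $\kappa^{-1}\min\{r^\rho,r^2\}$, where $\kappa\ge10^5$.

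For moduli $\omega_1,\dots,\omega_m$, let $\Omega_j$ be as in the introduction and let $\Xi=\Omega_1/\Omega_2=\psi_1\circ\Omega_2$. Since $\omega(tr)\ge t^2\omega(r)$ for $t\ge1$, we have
\begin{equation}\label{scale}
\Omega_j(tr)\ge t^{2^{m+1-j}}\Omega_j(r),\qquad \Xi(tr)\ge t^{2^{m-1}}\Xi(r)\qquad\forall t\ge1 .
\end{equation}
Hence an absolute factor in front of $\Omega_j$ or $\Xi$ can be absorbed into the argument.

The Fitzpatrick function of $B$ is $\varphi_B(u,p)=\sup_x\{\inner xp-\inner{Bx}{x-u}\}$. As $\inner xp\le\sigma_C(p)+\|p\|d(x,C)$, the estimate \eqref{growth} implies
\[
\sup_{u\in C}\varphi_B(u,p)-\sigma_C(p)\le\sup_{r\ge0}\{r\|p\|-\omega(r)\}.
\]
For the modulus of order $\rho$, condition $(ii)$ of $(H_{fitz})$ therefore holds whenever $\beta_n\to+\infty$ and $\sum_n\lambda_n\beta_n^{-1/(\rho-1)}<+\infty$.

The first lemma is the identity behind Tseng's method.

\begin{lemma}\label{lem:id}
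Let $\alpha>0$, let $x,p,u,g,\tilde g\in\Hcal$, and put $x^+=p+(g-\tilde g)/\alpha$. Then
\[
\inner{g+\alpha(p-x)}{p-u}=\inner{\tilde g}{p-u}+\frac\alpha2\big(\|x^+-u\|^2-\|x-u\|^2+\|p-x\|^2-\|p-x^+\|^2\big).
\]
\end{lemma}

\begin{proof}
We have $g+\alpha(p-x)-\tilde g=\alpha(x^+-x)$. It remains to expand the squares.
\end{proof}

The second lemma turns an error bound into a test point close to a given point.

\begin{lemma}\label{lem:test}
Let $F:\Hcal\to\Hcal$ be monotone and Lipschitz continuous, let $S$ be nonempty, bounded, closed and convex, and let $C=\zer(F+N_S)$. Let $\omega$ be a modulus such that $\|\zeta\|\ge\psi(d(x,C))$ for all $x\in S$ and $\zeta\in Fx+N_S(x)$. If $z\in\Hcal$ and $d:=d(z,C)>2d(z,S)$, then there is $u\in S$ with $\|z-u\|=d/2$ and
\[
\inner{Fu}{P_Sz-u}\ge\psi(d/2)\,\big(d/2-d(z,S)\big).
\]
\end{lemma}

\begin{proof}
By continuity there is $\tau>0$ for which $u=J_{\tau(F+N_S)}z$ satisfies $\|z-u\|=d/2$. Then $\zeta=(z-u)/\tau$ lies in $Fu+N_S(u)$. Since $d(u,C)\ge d/2$, we have $\|\zeta\|\ge\psi(d/2)$. Finally,
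$\inner{Fu}{P_Sz-u}\ge\inner{\zeta}{P_Sz-u}\ge\|\zeta\|(d/2-d(z,S))$.
\end{proof}

\section{Forward-backward-forward with extrapolation and nested penalties}\label{sec:fbf}

We work with the following form of \eqref{prob}.\\

\noindent\textbf{Problem 1:} Let $X\subseteq\Hcal$ be closed and convex, let $A$ be maximally monotone with full domain, and let $B_1,\dots,B_m$ and $B_{m+1}:=D$ be monotone operators from $\Hcal$ to $\Hcal$. Put $C_0=X$ and $C_j=\zer(B_j+N_{C_{j-1}})$ for $j=1,\dots,m$. Find $x$ such that
\[
0\in Ax+Dx+N_{C_m}(x).
\]
For given moduli $\omega_1,\dots,\omega_m$, we assume
\[
(H_{eb})\begin{cases}
(i)& 0\in X,\text{ and }\|x\|\le1,\ \|a\|\le1\text{ for all }x\in X,\ a\in Ax;\\
(ii)& B_j\text{ is $1$-Lipschitz continuous and }\|B_j0\|\le1\text{ for }j=1,\dots,m+1;\\
(iii)& \|\zeta\|\ge\psi_j(d(x,C_j))\text{ for }j=1,\dots,m,\ x\in C_{j-1},\ \zeta\in B_jx+N_{C_{j-1}}(x).
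\end{cases}
\]
For bounded data, $(i)$ and $(ii)$ are normalizations. They give $\|B_jx\|\le2$ on $X$, and they ensure that all $C_j$ are nonempty and that a solution exists. If $m=1$ and $\zer B\subseteq X$, then \eqref{growth} implies $(iii)$, and Problem 1 is \eqref{prob}. Condition $(iii)$ also admits skew operators, for which the Fitzpatrick condition fails.

We call $z\in X$ an \emph{$\eps$-solution} if
\[
d(z,C_m)\le\eps\qquad\text{and}\qquad\inner{a+Du}{z-u}\le\eps\quad\forall u\in C_m,\ a\in Au .
\]
By the maximality of $A+D+N_{C_m}$, the $0$-solutions are exactly the solutions.

The scheme below runs over the time interval $[0,1)$. Each operator has its own partition of this interval into cells. On each cell it is replaced by an affine model built from its last value.

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 1}:

\emph{Initialization}: Choose $x_0\in X$ and, for $j=1,\dots,m+1$, a weight $\beta_j>0$ and an integer $n_j\ge1$. Put $p_{j,0}=x_{j,0}=x_0$ and $I_{j,k}=[\frac{k-1}{n_j},\frac k{n_j})$.
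\begin{align*}
\text{For }s\in I_{j,k}:&\quad G_j^s(y)=B_jp_{j,k-1}+2(y-x_{j,k-1}).\\
\text{For }s\in[0,1):&\quad y(s)\text{ solves }\ 0\in Ay+N_X(y)+\textstyle\sum_{j}\beta_jG_j^s(y).\\
\text{At the end of }I_{j,k}:&\quad p_{j,k}=n_j\textstyle\int_{I_{j,k}}y(s)\,ds,\qquad x_{j,k}=p_{j,k}+\tfrac12(B_jp_{j,k-1}-B_jp_{j,k}).
\end{align*}
\emph{Output}: $z=\int_0^1y(s)\,ds$.
\end{tcolorbox}

\begin{remark}\label{rem:alg}\
\begin{enumerate}
\item The function $y$ is constant on each interval of the common refinement of the partitions. So the algorithm uses at most $\sum_jn_j$ resolvents of $A+N_X$. It uses $n_j$ evaluations of $B_j$, since $x_{j,n_j}$ is needed only in the analysis.
\item Suppose that all $n_j$ are equal, and put $\lambda=1/(2\sum_j\beta_j)$ and $x_k=2\lambda\sum_j\beta_jx_{j,k}$. Then Algorithm 1 is exactly \eqref{fbfep} for $A+N_X$ and $F=\sum_j\beta_jB_j$, with the constant step $\lambda$.
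\item Evaluating the terms of a sum at different frequencies is the idea of the sliding methods \cite{LO,KB}.
\end{enumerate}
\end{remark}

The monotonicity of $A+N_X$ gives
\begin{equation}\label{res}
\Big\langle a+\sum_j\beta_jG_j^s(y(s)),\,y(s)-u\Big\rangle\le0\qquad\forall u\in X,\ a\in Au .
\end{equation}
The next lemma compares each model with its operator.

\begin{lemma}\label{lem:model}
For every $j$, every $u\in\Hcal$ and $1\le k\le n_j$,
\[
n_j\int_0^{k/n_j}\inner{G_j^s(y(s))}{y(s)-u}\,ds\ge\sum_{i=1}^k\inner{B_ju}{p_{j,i}-u}+\tfrac12\|p_{j,k}-u\|^2-\|x_0-u\|^2 .
\]
This holds for any piecewise constant function $y$.
\end{lemma}

\begin{proof}
We drop the index $j$ and put $a_i=\|p_i-x_{i-1}\|$ and $b_i=\|p_i-x_i\|$, so that $b_0=0$. From $2b_i\le\|p_i-p_{i-1}\|\le a_i+b_{i-1}$ we obtain $a_i^2-b_i^2\ge b_i^2-b_{i-1}^2$. On each cell the integrand is a convex function of $y(s)$. By Jensen's inequality, Lemma \ref{lem:id} and monotonicity, its mean over the $i$-th cell is at least
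\[
\inner{Bu}{p_i-u}+\|x_i-u\|^2-\|x_{i-1}-u\|^2+b_i^2-b_{i-1}^2 .
\]
Sum over $i$ and use $\|x_k-u\|^2+b_k^2\ge\frac12\|p_k-u\|^2$.
\end{proof}

We now fix the parameters. Given $R>0$ and $0<\eta\le R^2\le1$, let
\begin{equation}\label{par}
r_m=\eta,\qquad r_{j-1}=2^{j-m-4}\omega_j(r_j/4),\qquad\beta_j=\frac{2^{j-1-m}\eta}{r_{j-1}},\qquad n_j=\Big\lceil\frac{R^2}{r_{j-1}}\Big\rceil .
\end{equation}
Larger values of $n_j$ are also allowed. These choices give $\beta_{m+1}=1$ and, for $j\le m$,
\begin{equation}\label{par2}
\beta_j\ge2\beta_{j+1},\qquad\beta_j\omega_j(r_j/4)=8\eta,\qquad\sum_{i=1}^{m+1}\beta_ir_{i-1}\le2\eta .
\end{equation}
Let $e_k=\sum_{i=1}^k(i+7)2^{-i}<9$. By induction, \eqref{scale} yields $r_{m-k}\ge\Omega_{m+1-k}(2^{-e_k}\eta)$. Indeed, division by $4$ adds $2^{1-k}$ to $e_k$, and the factor $2^{-k-4}$ in the definition of $r_{m-k-1}$ adds $(k+4)2^{-k-1}$. Since $e_k+2^{1-k}<9$, it follows that
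\begin{equation}\label{par3}
r_j/4\ge\Omega_{j+1}(2^{-9}\eta),\qquad j=0,\dots,m .
\end{equation}

The following lemma recovers all levels from a single inequality for the penalized operator. The first level enters through a function $\Lambda$, because it will be treated differently in Section \ref{sec:minimax}.

\begin{lemma}\label{lem:key}
Let $z\in X$, $d_j=d(z,C_j)$ and $E(u)=\eta(1+2\|u-x_0\|^2/R^2)$. Suppose that $\Lambda:X\to[-\infty,+\infty)$ has the following properties:
\begin{enumerate}
\item[(a)] $\beta_1\Lambda(u)+\inner{a+\sum_{i=2}^{m+1}\beta_iB_iu}{z-u}\le E(u)$ for all $u\in X$ and $a\in Au$;
\item[(b)] $\Lambda\ge0$ on $C_1$;
\item[(c)] if $d_1>r_1$, then $\Lambda(u)\ge\omega_1(r_1/4)d_1/r_1$ for some $u\in X$ with $\|z-u\|\le d_1$.
\end{enumerate}
Put $\Delta=\sup\{E(u):u\in X,\ \|z-u\|\le d_m\}$. Then
\[
d_m\le\Delta\qquad\text{and}\qquad\inner{a+Du}{z-u}\le E(u)+2\Delta\quad\forall u\in C_m,\ a\in Au .
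\]
\end{lemma}

\begin{proof}
If $u\in C_i$, then $\inner{B_iu}{P_{C_{i-1}}z-u}\ge0$. Hence
\begin{equation}\label{low}
\inner{B_iu}{z-u}\ge-2d_{i-1}\qquad\forall u\in C_i .
\end{equation}
We claim that $\beta_{j+1}d_j\le2^{j-m}\Delta$ for $j=0,\dots,m$. This is clear for $j=0$. Suppose that $j$ is the first index for which it fails. Then $d_j>r_j$ because $\Delta\ge\eta$, and $d_{j-1}<d_j/4$ because $\beta_j\ge2\beta_{j+1}$.

If $j=1$, take $u$ from (c). If $j\ge2$, Lemma \ref{lem:test} gives $u\in C_{j-1}$ with $\|z-u\|\le d_j$ and
\[
\inner{B_ju}{z-u}\ge\tfrac14\psi_j(d_j/2)d_j-2d_{j-1}\ge\omega_j(r_j/4)d_j/r_j-2d_{j-1}.
\]
Insert $u$ into (a). We estimate the levels below $j$ by (b) and \eqref{low}. The levels above $j$, together with $a$, contribute at least $-(1+2\sum_{i>j}\beta_i)d_j\ge-4\beta_{j+1}d_j$. Therefore
\[
\beta_j\omega_j(r_j/4)\frac{d_j}{r_j}\le\Delta+2\sum_{i<j}\beta_{i+1}d_i+4\beta_{j+1}d_j\le3\Delta+4\beta_{j+1}d_j<7\cdot2^{m-j}\beta_{j+1}d_j .
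\]
By \eqref{par} and \eqref{par2}, the left-hand side equals $8\cdot2^{m-j}\beta_{j+1}d_j$. This contradiction proves the claim.

The case $j=m$ is $d_m\le\Delta$. For $u\in C_m$, the properties (a), (b) and \eqref{low} give $\inner{a+Du}{z-u}\le E(u)+2\sum_{i<m}\beta_{i+1}d_i\le E(u)+2\Delta$.
\end{proof}

We can now count the evaluations.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that the following holds under $(H_{eb})$ for every $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] Algorithm 1 computes an $\eps$-solution with at most $1/\Omega_j(c\eps)$ evaluations of $B_j$, simultaneously for $j=1,\dots,m+1$.
\item[(b)] Let $A+D$ be $\gamma$-strongly monotone with $\gamma\in(0,1]$, and let $x^*$ be the solution. Restarts of Algorithm 1 give $\|z-x^*\|\le\eps$ with at most $\eps^2/\Omega_j(c\gamma\eps^2)$ evaluations of $B_j$ for $j\le m$, and $O(\gamma^{-1}\log(2/\eps))$ evaluations of $D$.
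\end{enumerate}
\end{theorem}

\begin{proof}
Consider a run with the parameters \eqref{par}, and let $\Lambda(u)=\inner{B_1u}{z-u}$. Integrating \eqref{res} and using Lemma \ref{lem:model} and \eqref{par2}, we obtain property (a) of Lemma \ref{lem:key}. Property (b) follows from the definition of $C_1$, and property (c) from Lemma \ref{lem:test}. By \eqref{par3}, the run uses
\begin{equation}\label{cost}
n_j\le2R^2/\Omega_j(2^{-9}\eta)
\end{equation}
evaluations of $B_j$.

(a) Take $x_0=0$, $R=1$ and $\eta=\eps/9$. Then $E\le3\eta$ on $X$, so $z$ is an $\eps$-solution by Lemma \ref{lem:key}.

(b) For any $z\in X$, let $p=P_{C_m}z$, $\bar u=(p+x^*)/2$ and $a\in A\bar u$. As $z-\bar u=(\bar u-x^*)+(z-p)$, strong monotonicity gives
\begin{equation}\label{strong}
\frac\gamma4\|p-x^*\|^2\le\inner{a+D\bar u}{z-\bar u}+3d(z,C_m).
\end{equation}
Assume that $\|x_0-x^*\|\le R$ and take $\eta=\gamma R^2/2000$. We show that the output satisfies $e:=\|z-x^*\|\le R/2$. Suppose that $R<2e$. The point $\bar u$, and every $u$ with $\|z-u\|\le d_m$, is within $2e$ of $x^*$ and hence within $4e$ of $x_0$. So $E(\bar u)$ and $\Delta$ are at most $36\gamma e^2/2000$. Lemma \ref{lem:key} and \eqref{strong} give $\|p-x^*\|^2\le0.432\,e^2$. Since $e\le2$, they also give $d_m\le0.036\,e$. Then $e\le\|p-x^*\|+d_m<e$, which is impossible.

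Start from $x_0=0$ and restart with $R=1,\frac12,\frac14,\dots$ as long as $R>\eps$. For $j\le m$, \eqref{scale} shows that the bound \eqref{cost} is at most $(\eps/R)^2$ times its value at $R=\eps$. The costs therefore form a geometric series. Each run evaluates $D$ at most $\lceil2000/\gamma\rceil$ times.
\end{proof}

By Remark \ref{rem:alg}, the choice $n_1=\dots=n_{m+1}$ shows that \eqref{fbfep} itself, with constant parameters, attains the bound for $B_1$.

\section{Minimax problems}\label{sec:minimax}

In this section the first constraint is a set of saddle points. This is the situation when one selects an equilibrium of a zero-sum game, or a primal-dual solution of a convex problem.\\

\noindent\textbf{Problem 2:} Solve Problem 1 when $\Hcal=\Hcal'\times\Hcal''$, $X=X'\times X''$ and $B_1=(\nabla_1f,-\nabla_2f)$ for a differentiable convex-concave function $f:\Hcal'\times\Hcal''\to\Rbb$. The other operators are arbitrary and may couple the two factors.\\

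We write $z=(z',z'')$. The set of saddle points is a product $C_1=C'\times C''$, on which $f$ has a constant value $f^*$. The function
\[
\Lcal(z,v)=f(z',v'')-f(v',z'')
\]
is convex in $z$ and concave in $v$, and $\Lcal(u,v)\le0\le\Lcal(v,u)$ for $u\in C_1$ and $v\in X$. The operator $\mathbf B=(\nabla_1\Lcal,-\nabla_2\Lcal)$ is a rearrangement of $(B_1(z',v''),B_1(v',z''))$. It is thus $1$-Lipschitz continuous and costs two evaluations of $B_1$.

The gain comes from the next lemma. The duality gap over a small ball around a \emph{single} saddle point already detects the distance to the \emph{whole} set $C_1$. For $\rho=2$, a related growth property of the smoothed gap is studied in \cite{Fercoq}.

\begin{lemma}\label{lem:gap}
Let $v_*\in C_1$, $z\in X$ and $d=d(z,C_1)\ge r>0$. Then there is $v\in X$ with $\|v-v_*\|\le r/4$ and $\Lcal(z,v)\ge\omega_1(r/4)\,d/r$.
\end{lemma}

\begin{proof}
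By symmetry we may assume that $d'=d(z',C')\ge d/2$. Let $p=P_{C'}z'$ and $x=p+\frac r{2d'}(z'-p)$. The point $(x,v_*'')\in X$ has distance $r/2$ from $C_1$. Lemma \ref{lem:test} gives $u\in X$ at distance $r/4$ from this point such that
\[
\omega_1(r/4)\le\inner{B_1u}{(x,v_*'')-u}\le f(x,u'')-f(u',v_*'')\le f(x,u'')-f^* .
\]
Since $f(p,u'')\le f^*$, convexity yields $f(z',u'')-f^*\ge\frac{2d'}r\omega_1(r/4)$. As $f(v_*',z'')\le f^*$, we can take $v=(v_*',u'')$.
\end{proof}

A centre for the ball is found cheaply by restarting. This step uses only the monotonicity of $B_1$ and $(H_{eb})$.

\begin{lemma}\label{lem:anchor}
For $r\in(0,1]$, a point $\hat v\in X$ with $d(\hat v,C_1)\le r/2$ can be computed with at most $(2+\log_2(1/r))\lceil16r^2/\omega_1(r/4)\rceil$ evaluations of $B_1$.
\end{lemma}

\begin{proof}
Suppose that $d(x_0,C_1)\le\varrho$ with $\varrho\ge r$. Run Algorithm 1 for $B_1$ alone, with $A=0$ and $n_1=\lceil16r^2/\omega_1(r/4)\rceil\ge16\varrho^2/\omega_1(\varrho/4)$. Let $u_*=P_{C_1}x_0$. By \eqref{res} and Lemma \ref{lem:model}, $\|p_{1,k}-u_*\|\le\sqrt2\varrho$ for all $k$. Hence $d:=d(z,C_1)\le\|z-u_*\|\le\sqrt2\varrho$. If $d>0$, the point $u$ of Lemma \ref{lem:test} is within $4\varrho$ of $x_0$. Using \eqref{res} and Lemma \ref{lem:model} again, we get
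\[
\omega_1(d/2)\le\inner{B_1u}{z-u}\le16\varrho^2/n_1\le\omega_1(\varrho/4).
\]
So $d\le\varrho/2$. Start from $x_0=0$ and apply this with $\varrho=2^kr$ for $k=\lceil\log_2(1/r)\rceil,\dots,0$.
\end{proof}

We now penalize the localized gap. Its dual variable moves only a short distance, and we exploit this by accelerating the primal variable. It is known from \cite{LJJ,KG} that unequal scales of the two variables make a minimax problem cheaper. We use the coefficients of Nesterov \cite{Nesterov} and contract the primal variable towards its running average, as in \cite{KB}.

Let $\theta_0=0$ and $\theta_k=(1+\sqrt{1+4\theta_{k-1}^2})/2$. For a given $K\ge1$, put $s_k=\theta_k^2/\theta_K^2$ and $\tau_k=1/\theta_k$. Then $\tau_1=1$ and, for $k\ge1$,
\[
s_k-s_{k-1}=\tau_ks_k,\qquad\tau_k^2s_k=\theta_K^{-2}\le4/K^2,\qquad s_{k+1}\le3s_k .
\]

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 2}: Run Algorithm 1 with the following model $G_1^s$.

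\emph{Initialization}: Choose $\hat v\in X$ and integers $K,T\ge1$. Put $\mu=8/T$, $v_0=\hat v$ and $x=z_0=x_0$.

\emph{For $k=1,\dots,K$}: Put $w=v_{k-1}$ and $\pi_k(\cdot)=(1-\tau_k)z_{k-1}+\tau_k(\cdot)$. Divide $[s_{k-1},s_k)$ into $T$ equal cells. On each cell in turn, set
\[
(g,h)=\mathbf B(\pi_kx,w),\qquad G_1^s(y)=g+\tau_k(y-x),\qquad v=P_X\Big(\frac{w-h+\mu\hat v}{1+\mu}\Big).
\]
At the end of the cell, let $p$ be the mean of $y$ over it, compute
\[
(\tilde g,\tilde h)=\mathbf B(\pi_kp,v),\qquad x^+=p+(g-\tilde g)/\tau_k,\qquad w^+=v+h-\tilde h,
\]
and replace $(x,w)$ by $(x^+,w^+)$. After the $T$ cells, let $v_k$ be the mean of their points $v$, and let $z_k=s_k^{-1}\int_0^{s_k}y(s)\,ds$.
\end{tcolorbox}

\begin{lemma}\label{lem:model2}
For all $u\in C_1$ and $\bar v\in X$,
\[
\int_0^1\inner{G_1^s(y(s))}{y(s)-u}\,ds\ge\Lcal(z,\bar v)-\frac4T\|\bar v-\hat v\|^2-\frac2{K^2T}\|x_0-u\|^2 .
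\]
\end{lemma}

\begin{proof}
Put $\Lcal_\mu(z,v)=\Lcal(z,v)-\frac\mu2\|v-\hat v\|^2$. Fix $b\in X$ and a cell of the $k$-th block. The definition of $v$ gives
\[
\inner{h+v-w}{v-b}\le-\mu\inner{v-\hat v}{v-b}=\tfrac\mu2\big(\|b-\hat v\|^2-\|v-\hat v\|^2-\|v-b\|^2\big).
\]
Apply Lemma \ref{lem:id} in $\Hcal\times\Hcal$, with $\alpha=1$, to the points $(\pi_kx,w)$, $(\pi_kp,v)$ and $(\pi_ku,b)$. The updated point is $(\pi_kx^+,w^+)$. The last two terms of the identity have a nonnegative sum, because $\mathbf B$ is $1$-Lipschitz continuous. Since $\Lcal$ is convex-concave, we obtain
\begin{align*}
\tau_k\inner{G_1^s(p)}{p-u}\ge{}&\Lcal_\mu(\pi_kp,b)-\Lcal_\mu(\pi_ku,v)+\tfrac\mu2\|v-b\|^2\\
&+\tfrac{\tau_k^2}2\big(\|x^+-u\|^2-\|x-u\|^2\big)+\tfrac12\big(\|w^+-b\|^2-\|w-b\|^2\big).
\end{align*}
Multiply by $s_k/T$ and sum over the cells of the block. Each cell has length $\tau_ks_k/T$, and the mean of the points $\pi_kp$ is $z_k$. Moreover, $\Lcal(u,v_k)\le0$ gives
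\[
\Lcal_\mu(\pi_ku,v_k)\le(1-\tau_k)\Lcal_\mu(z_{k-1},v_k)-\tau_k\tfrac\mu2\|v_k-\hat v\|^2 .
\]
Let $x^k$ be the value of $x$ after block $k$, with $x^0=x_0$. By Jensen's inequality, the integral over the block is at least
\begin{align*}
&s_k\Lcal_\mu(z_k,b)-s_{k-1}\Lcal_\mu(z_{k-1},v_k)+\frac{\|x^k-u\|^2-\|x^{k-1}-u\|^2}{2T\theta_K^2}\\
&\qquad+\frac{s_k}T\Big(4\tau_k\|v_k-\hat v\|^2+4\|v_k-b\|^2-\tfrac12\|v_{k-1}-b\|^2\Big).
\end{align*}
Choose $b=v_{k+1}$, where $v_{K+1}:=\bar v$, and sum over $k$. The first line telescopes, and its sum is at least the asserted bound. Put $q_k=\|v_{k+1}-v_k\|^2$. Then $\frac12\|v_{k-1}-v_{k+1}\|^2\le q_{k-1}+q_k$, so the second line sums to at least
\[
\frac1T\Big(4s_1q_0+\sum_{k=1}^Ks_k(3q_k-q_{k-1})\Big).
\]
This is nonnegative because $s_{k+1}\le3s_k$.
\end{proof}

\begin{theorem}\label{thm:minimax}
For Problem 2 under $(H_{eb})$, Algorithm 2 lowers the number of evaluations of $B_1$ in Theorem \ref{thm:upper} to $1/\Xi(c\eps)$ in case (a) and to $\eps/\Xi(c\gamma\eps^2)$ in case (b), where $c>0$ is an absolute constant. The other counts are unchanged.
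\end{theorem}

\begin{proof}
Use the parameters \eqref{par}, the point $\hat v$ of Lemma \ref{lem:anchor} with $r=r_1$, and
\[
T=\lceil2r_1^2/r_0\rceil,\qquad K=\lceil R/r_1\rceil .
\]
Define $\Lambda(u)=\sup\{\Lcal(z,v):v\in X,\ \|v-\hat v\|\le r_1\}$ for $u\in C_1$, and $\Lambda(u)=-\infty$ otherwise. We have $4\beta_1r_1^2/T\le2\beta_1r_0\le\eta$ and $2/(K^2T)\le r_0/R^2$. Hence \eqref{res}, \eqref{par2} and Lemmas \ref{lem:model} and \ref{lem:model2} give property (a) of Lemma \ref{lem:key}. The point $v_*=P_{C_1}\hat v$ is within $r_1/2$ of $\hat v$, which gives (b). Lemma \ref{lem:gap} gives (c) with $u=P_{C_1}z$. The error estimates in the proof of Theorem \ref{thm:upper} therefore remain valid.

It remains to count the evaluations in one run. Since $r_0\le\omega_1(r_1/4)/16$, the point $\hat v$ costs at most $(2+\log_2(1/r_1))T$ evaluations. Since $r_1\le R^2\le1$, we have $2+\log_2(1/r_1)\le3r_1^{-1/2}\le3R/r_1$. The model costs $4KT\le8TR/r_1$ evaluations. As $T\le3r_1^2/r_0$, the total is at most $33Rr_1/r_0$. By \eqref{par3} and \eqref{scale},
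\[
r_0/r_1=2^{-m-5}\psi_1(r_1/4)\ge2^{-m-5}\,\Xi(2^{-9}\eta)\ge\Xi(2^{-15}\eta).
\]
So a run costs at most $33R/\Xi(2^{-15}\eta)$. This proves (a). In (b) we have $\eta=\gamma R^2/2000$, and this bound is at most $\eps/R$ times its value at $R=\eps$. The costs again form a geometric series.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that Theorems \ref{thm:upper} and \ref{thm:minimax} cannot be improved. An algorithm is given all the data except the operator whose evaluations are counted. It may evaluate that operator at arbitrary points, chosen as measurable functions of the previous answers and of a random seed. Its memory and its other computations are unrestricted.

We treat Problems 1 and 2 together, as the \emph{monotone case} and the \emph{minimax case}. In the monotone case put $\Hcal'=\Hcal$. In the minimax case identify $\Hcal'$ with $\Hcal'\times\{0\}$. The spaces $\Hcal'$ and $\Hcal''$ are infinite-dimensional. Let $U$ and $U''$ be their closed balls with centre $0$ and radius $1/2$.

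Fix $0<h_m\le R\le1/10$ with $h_m\le1/20$. Put $h_{j-1}=\omega_j(100h_j)$ for $j=m,\dots,1$, and $\nu=h_0$. Then $h_{j-1}\le h_j^2/10$. By induction, \eqref{scale} gives $100h_{m-k}\le\Omega_{m+1-k}(100^{2-2^{-k}}h_m)$. In particular,
\begin{equation}\label{nu}
\nu\le\Omega_1(10^4h_m),\qquad\nu/h_1\le100\,\Xi(10^4h_m).
\end{equation}
Let $n=\lfloor R^2/\nu\rfloor$ in the monotone case and $n=\lfloor Rh_1/(2\nu)\rfloor$ in the minimax case, and put $\delta=R/\sqrt n$. In both cases
\begin{equation}\label{small}
n\ge1,\qquad\nu\le\delta^2,\qquad\nu\sum_{j=1}^mh_j^{-2}\le1 .
\end{equation}

Let $e_1,\dots,e_m,a_1,\dots,a_n$ be orthonormal vectors of $\Hcal'$, with coordinates $t_j=\inner x{e_j}$ and $\xi_i=\inner x{a_i}$. The $e_j$ are known to the algorithm, and the $a_i$ will be hidden. Define
\[
\ell_i(x)=2-\frac in-\frac{\xi_i}\delta-\sum_{j=1}^m\frac{t_j}{h_j},\qquad g=\max\{0,\ell_1,\dots,\ell_n\},
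\]
\[
Z=\{x:\xi_i\ge-\delta,\ t_j\ge0\text{ for all }i,j\},\qquad Q_j=\{x\in Z:g(x)=0,\ t_1=\dots=t_{j-1}=0\}.
\]
The function $g$ is a variant of the hard function of nonsmooth optimization in \cite{NY}. Our task is to describe $Q_1$ by a Lipschitz continuous monotone operator that reveals the $a_i$ as slowly as subgradients of $g$ do. The point $x^\circ=\delta\sum_i(2-i/n)a_i$ lies in $Q_m$, and $\|x^\circ\|\le2R$.

For $x\in\Hcal'$, write $d_Z=d(x,Z)$ and $s=g(P_Zx)\in[0,3]$. By \eqref{small} we have $\nu\|\nabla\ell_i\|^2\le2$, so
\begin{equation}\label{s}
s\le g(x)+\sqrt{2/\nu}\;d_Z .
\end{equation}
For $w\in\Rbb^n$, put $Sw=\nu\sum_iw_i\nabla\ell_i$. Again by \eqref{small},
\begin{equation}\label{S}
\|Sw\|^2\le\frac{\nu^2}{\delta^2}\sum_iw_i^2+\nu\Big(\sum_iw_i\Big)^2 .
\end{equation}

In the \emph{monotone case} the weights are the increments of a running maximum, as in Skorokhod's reflection problem. Let $W_0=0$, $W_i=\max\{0,\ell_1,\dots,\ell_i\}$ and $w_i=W_i-W_{i-1}$. We set
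\[
X=U,\qquad B_1x=\tfrac14Sw(x)+\tfrac12(x-P_Zx).
\]

\begin{lemma}\label{lem:mono}
The operator $B_1$ is $1$-cocoercive and vanishes on $Q_1$. For all $x\in\Hcal$ and $u\in Q_1$,
\[
\inner{B_1x}{x-u}\ge\tfrac1{16}(\nu s^2+d_Z^2)\ge\omega_1(d(x,Q_1)).
\]
In particular, $\zer B_1=Q_1$, and $B_1$ satisfies \eqref{growth}.
\end{lemma}

\begin{proof}
At every point, $w_i\ge0$, $\ell_i\le W_i$ and $w_i(\ell_i-W_i)=0$. Let $[\,\cdot\,]$ denote the difference of the values at two points. These relations give $[w_i][\ell_i]\ge[w_i][W_i]$. Hence, by \eqref{small} and \eqref{S},
\[
\inner{S[w]}{[x]}\ge\nu\sum_i[w_i][W_i]=\frac\nu2\Big(\sum_i[w_i]^2+[W_n]^2\Big)\ge\frac12\|S[w]\|^2 .
\]
So $\frac12Sw(\cdot)$ is $1$-cocoercive, and so is its average $B_1$ with $\Id-P_Z$. Both vanish on $Q_1$.

Take $u\in Q_1$ as the second point. Since $W_n=g$, we get $\inner{B_1x}{x-u}\ge\frac\nu8g(x)^2+\frac12d_Z^2$. By \eqref{s}, $\nu s^2+d_Z^2\le2\nu g(x)^2+5d_Z^2$, which proves the first inequality. Next, $P_Zx+sh_1e_1\in Q_1$, so $d(x,Q_1)\le2\max\{d_Z,sh_1\}$. The second inequality follows from $\omega_1(2d_Z)\le d_Z^2/16$ and $\omega_1(2sh_1)\le(s/50)^2\nu$.
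\end{proof}

In the \emph{minimax case} the weights are stored in the second variable through their tail sums. Let $b_0,\dots,b_n$ be orthonormal in $\Hcal''$, and let $\Sigma=\{w\in\Rbb^n:w\ge0,\ \sum_iw_i\le1\}$. With $V_k=\sum_{i\ge k}w_i$, put
\[
Lw=h_1\Big(V_1b_0+\frac1{\sqrt n}\sum_{k=1}^nV_kb_k\Big).
\]
We set $X=U\times U''$ and
\begin{equation}\label{f}
f(x,y)=\frac16d(x,Z)^2+\frac13\max_{w\in\Sigma}\Big\{\nu\sum_iw_i\ell_i(x)-\frac12\|y-Lw\|^2\Big\}.
\end{equation}
As $L$ is injective, the maximizer $w=w(x,y)$ is unique. It is characterized by
\begin{equation}\label{opt}
\nu\sum_i(\tilde w_i-w_i)\ell_i(x)+\inner{y-Lw}{L\tilde w-Lw}\le0\qquad\forall\tilde w\in\Sigma .
\end{equation}

\begin{lemma}\label{lem:saddle}
The function $f$ is convex-concave and differentiable. Its operator
\[
B_1(x,y)=\tfrac13\big(x-P_Zx+Sw,\ y-Lw\big)
\]
is $1$-Lipschitz continuous and vanishes on $Q_1\times\{0\}$.
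\end{lemma}

\begin{proof}
The expression in braces in \eqref{f} is affine in $x$ and jointly concave in $(y,w)$, so $f$ is convex-concave. The formula for $B_1$ follows from Danskin's theorem. On $Q_1\times\{0\}$ the maximizer is $w=0$.

For every $w\in\Rbb^n$ we have $\sum_iw_i^2\le4\sum_kV_k^2$. The choice of $n$ gives $\nu^2/\delta^2\le h_1^2/(4n)$, and $\nu\le h_1^2$. So \eqref{S} implies $\|Sw\|\le\|Lw\|$. Adding \eqref{opt} at two points, we find
\[
\|L[w]\|^2\le\inner{S[w]}{[x]}+\inner{[y]}{L[w]},\qquad\text{hence}\qquad\|S[w]\|\le\|L[w]\|\le\|[x]\|+\|[y]\| .
\]
Thus $(x,y)\mapsto(Sw,-Lw)$ is $2$-Lipschitz continuous. The mapping $(x,y)\mapsto(x-P_Zx,y)$ is nonexpansive.
\end{proof}

In both cases we take $A=0$ and the constant operators $B_j\equiv e_{j-1}$ for $j=2,\dots,m$. The operator $D$ will be $e_m$ or $\gamma\Id+e_m$.

\begin{lemma}\label{lem:eb}
Both instances satisfy $(H_{eb})$, and $C_j=Q_j\cap U$ for $j=1,\dots,m$.
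\end{lemma}

\begin{proof}
Conditions $(i)$ and $(ii)$ hold because $B_1$ is $1$-Lipschitz continuous and vanishes at $x^\circ$.

For $(iii)$ we use the following observation. If a closed convex set $Q$ contains a point $q$ with $\|q\|\le1/4$, then
\begin{equation}\label{ball}
d(x,Q\cap U)\le4d(x,Q)\qquad\forall x\in U .
\end{equation}
Indeed, with $d=d(x,Q)$, the point $(P_Qx+4dq)/(1+4d)$ lies in $Q\cap U$ and is within $4d$ of $x$. For $W\in[0,1]$, the set $\{u\in Z:\ell_i(u)\le-W\text{ for all }i\}$ contains $x^\circ+h_1e_1$ and $P_Zx+(s+W)h_1e_1$. So for each $x\in U$ there is
\begin{equation}\label{slater}
u\in Z\cap U\quad\text{with}\quad\max_i\ell_i(u)\le-W,\qquad\|x-u\|\le4\big(d_Z+(s+W)h_1\big).
\end{equation}

\emph{The first level.} Consider a point $x$, respectively $(x,y)$, of $X$. Let $d$ be its distance from $Q_1\cap U$, and let $\zeta$ be an element of $B_1+N_X$ at this point. Put $W=0$ in the monotone case and $W=\sum_iw_i$ in the minimax case. With $\bar s=\max\{s,W\}$ and $M=\max\{d_Z,\bar sh_1\}$, we claim that
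\begin{equation}\label{two}
d\le10M+3\|\zeta\|,\qquad\nu\bar s^2+d_Z^2\le200M\|\zeta\| .
\end{equation}
In the monotone case, \eqref{slater} gives $d\le8M$, and Lemma \ref{lem:mono} gives $\nu s^2+d_Z^2\le16d\|\zeta\|$.

In the minimax case, $\|Lw\|\le\sqrt2h_1W$, so $Lw\in U''$. Pairing the second component of $\zeta$ with $y-Lw$ gives $\|y-Lw\|\le3\|\zeta\|$. Together with $d(x,Q_1\cap U)\le8M$, this proves the first inequality. Pairing the first component with $x-u$, for $u$ as in \eqref{slater}, gives
\[
\nu\sum_iw_i\ell_i(x)+\nu W^2+d_Z^2\le36M\|\zeta\| .
\]
In \eqref{opt}, choose $\tilde w$ of total mass at most $s/3$ with $\sum_i\tilde w_i\ell_i(x)=\frac s3g(x)$. Then $\|L\tilde w-Lw\|\le2M$, and \eqref{s} yields
\[
\nu\sum_iw_i\ell_i(x)\ge\tfrac\nu3sg(x)-6M\|\zeta\|\ge\tfrac29\nu s^2-\tfrac12d_Z^2-6M\|\zeta\| .
\]
Hence $\frac29(\nu\bar s^2+d_Z^2)\le42M\|\zeta\|$, and \eqref{two} is proved.

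If $d\le6\|\zeta\|$, then $\psi_1(d)\le\|\zeta\|$. Otherwise $0<d\le20M$. If $M=d_Z$, then $\|\zeta\|\ge d/4000\ge\psi_1(d)$. If $M=\bar sh_1$, then $d\le60h_1$, and
\[
\|\zeta\|\ge\frac{\nu d}{4000h_1^2}\ge d\,\frac{\omega_1(100h_1)}{(100h_1)^2}\ge\psi_1(d).
\]
This proves both $C_1=Q_1\cap U$ and $(iii)$ for $j=1$.

\emph{The levels $j\ge2$.} The set $C_j$ consists of the minimizers of $t_{j-1}$ on $C_{j-1}$, so $C_j=Q_j\cap U$ by induction. Let $x\in C_{j-1}$, $t=t_{j-1}(x)$ and $\varsigma=\min\{3,t/h_{j-1}\}$. Then $x-te_{j-1}+\varsigma h_je_j\in Q_j$. By \eqref{ball}, $d:=d(x,C_j)\le8\max\{t,\varsigma h_j\}$. Since $\omega_j(8t)\le t$ and $\omega_j(8\varsigma h_j)\le(8\varsigma/100)^2h_{j-1}\le t$, we have $\omega_j(d)\le t$. Finally, every $\zeta\in e_{j-1}+N_{C_{j-1}}(x)$ satisfies $t\le\inner\zeta{x-P_{C_j}x}\le d\|\zeta\|$.
\end{proof}

The next lemma hides the vectors $a_i$. It adapts the argument of \cite{NY,WS}, with weak convergence in place of a random rotation.

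\begin{lemma}\label{lem:hide}
Suppose that an algorithm makes $T\le n/2$ evaluations of $B_1$. Then $a_1,\dots,a_n$ and $b_1,\dots,b_n$ can be chosen so that, with probability at least $3/4$, its output satisfies $\xi_i\le\delta/4$ for all $i>T$.
\end{lemma}

\begin{proof}
Let $B^{(k)}$ be defined like $B_1$, but using only $\ell_1,\dots,\ell_k$ and omitting the constraints $\xi_i\ge-\delta$ with $i>k$ from $Z$. It does not depend on $a_i$ or $b_i$ for $i>k$. Put $\tau=\min\{\delta/(4n),\,\nu/(2n^{3/2})\}$. We claim that $B_1=B^{(k)}$ at every point with $|\xi_i|\le\tau$ and, in the minimax case, $|\inner y{b_i}|\le\tau$ for all $i\ge k$.

At such a point the omitted constraints do not affect $P_Z$, and $\ell_i-\ell_k\le-1/(2n)$ for $i>k$. In the monotone case this gives $w_i=0$ for $i>k$. In the minimax case, let $w$ be the maximizer in \eqref{f} among the weights supported on $\{1,\dots,k\}$. For $i>k$, the $i$-th partial derivative of the objective at $w$ minus the $k$-th equals
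\[
\nu(\ell_i-\ell_k)+\frac{h_1}{\sqrt n}\sum_{l=k+1}^i\inner y{b_l}\le-\frac\nu{2n}+h_1\sqrt n\,\tau<0 .
\]
So moving the mass of $\tilde w$ from the indices $i>k$ to $k$ does not decrease the left-hand side of \eqref{opt}. Hence $w$ satisfies \eqref{opt} on all of $\Sigma$, and the claim follows.

Consider the fictitious run in which the $k$-th query is answered by $B^{(k)}$. Let $q_1,\dots,q_T$ be its queries and $q_{T+1}$ its output. The random point $q_k$ does not depend on $a_i$ or $b_i$ for $i\ge k$. Fix an orthonormal sequence in $\Hcal'$ orthogonal to all $e_j$, and one in $\Hcal''$ orthogonal to $b_0$. Both converge weakly to zero. For $i=1,\dots,n$ in turn, we can therefore choose unused members $a_i$ and $b_i$ of these sequences so that, with probability at least $1-1/(4n)$, their inner products with all $q_k$, $k\le\min\{i,T+1\}$, are at most $\tau$ in absolute value.

All these events hold together with probability at least $3/4$. In that case the claim shows, by induction on $k$, that the true run coincides with the fictitious one.
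\end{proof}

We now state the main result of this section.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'$ with the following property. Let $\omega_1,\dots,\omega_m$ be moduli, let $0<\eps\le1/100$ and $\gamma\in(0,1]$, and let the spaces be infinite-dimensional. Consider an algorithm that succeeds with probability at least $1/2$ on every instance satisfying $(H_{eb})$.
\begin{enumerate}
\item[(a)] To compute an $\eps$-solution of Problem 1, it needs in the worst case at least $1/\Omega_j(c'\eps)$ evaluations of $B_j$, for each $j\le m$. For Problem 2 it needs at least $1/\Xi(c'\eps)$ evaluations of $B_1$.
\item[(b)] To come within distance $\eps$ of the solution when $D$ is $\gamma$-strongly monotone, it needs at least $\eps^2/\Omega_j(c'\gamma\eps^2)$ and $\eps/\Xi(c'\gamma\eps^2)$ evaluations, respectively.
\end{enumerate}
For Problem 1, the bounds hold even if $A=0$, $D$ is affine, $B_j$ is piecewise affine and $1$-cocoercive and satisfies \eqref{growth}, and all other $B_i$, $i\le m$, are constant.
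\end{theorem}

\begin{proof}
It suffices to treat $j=1$. For larger $j$, take $B_1=\dots=B_{j-1}=0$ and apply the construction to $\omega_j,\dots,\omega_m$. Suppose that the algorithm makes $T\le n/2$ evaluations. By Lemma \ref{lem:hide}, with probability at least $3/4$ its output $z$ satisfies $\xi_i(z)\le\delta/4$ for at least $n/2$ indices. We show that such an output fails.

(a) Take $R=1/10$, $h_m=4\eps$ and $D\equiv e_m$. Assume that $z$ is an $\eps$-solution. Testing with $u=x^\circ$ gives $t_m(z)\le\eps$. So $p=P_{C_m}z$ satisfies $t_m(p)\le2\eps=h_m/2$. From $\ell_i(p)\le0$ we obtain $\xi_i(p)\ge\delta/2$ for all $i$. Then
\[
\|z-p\|\ge\frac\delta4\sqrt{\frac n2}=\frac R{\sqrt{32}}>\eps,
\]
which is a contradiction.

(b) Take $R=2\eps$, $h_m=2\gamma R^2$ and $D=\gamma\Id+e_m$. For $x\in Q_m$ we have $\xi_i(x)-\xi_i(x^\circ)\ge-\delta t_m(x)/h_m$. Hence
\begin{equation}\label{vi}
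\inner{Dx^\circ}{x-x^\circ}\ge t_m(x)\big(1-2\gamma n\delta^2/h_m\big)=0\qquad\forall x\in Q_m .
\end{equation}
So $x^\circ$ is the solution, while $\|z-x^\circ\|\ge\frac34\delta\sqrt{n/2}>\eps$.

In both cases a successful algorithm needs $T\ge(n+1)/2$. By \eqref{nu} and the choice of $n$, this means
\[
T\ge\frac{R^2}{2\,\Omega_1(10^4h_m)}\quad\text{for Problem 1},\qquad T\ge\frac R{400\,\Xi(10^4h_m)}\quad\text{for Problem 2}.
\]
Insert the values of $R$ and $h_m$ and use \eqref{scale}.
\end{proof}

\section{Applications}\label{sec:appl}

We first specialize Theorems \ref{thm:upper}, \ref{thm:minimax} and \ref{thm:lower} to error bounds of H\"older type.

\begin{corollary}
Let $\omega_j$ be a fixed modulus of order $\rho_j\ge2$, and put $P=\rho_1\rho_2\cdots\rho_m$ and $P'=(\rho_1-1)\rho_2\cdots\rho_m$. As $\eps\downarrow0$, the total number of evaluations needed for an $\eps$-solution is $\Theta(\eps^{-P})$ for Problem 1 and $\Theta(\eps^{-P'})$ for Problem 2. For fixed $\gamma$, reaching distance $\eps$ in the strongly monotone case takes $\Theta(\eps^{-(2P-2)})$ and $\Theta(\eps^{-(2P'-1)})$ evaluations, respectively.
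\end{corollary}

Even when every level has a linear error bound, that is $\rho_j=2$, the cost of Problem 1 is $\Theta(\eps^{-2^m})$. Each further constraint squares it.

The next consequence concerns best approximation from a fixed point set, the task of Halpern's and Haugazeau's methods.

\begin{corollary}
Let $\Hcal$ be infinite-dimensional, $\kappa\ge10^5$ and $0<\eps\le1/100$. Consider the firmly nonexpansive mappings $V:\Hcal\to\Hcal$ that have a fixed point in the unit ball and satisfy $d(x,\operatorname{Fix}V)\le\kappa\|x-Vx\|$ for all $x$. Computing the projection of a given unit vector onto $\operatorname{Fix}V$ within distance $\eps$, with probability at least $1/2$, requires in the worst case at least $c\kappa/\eps^2$ evaluations of $V$. Here $c>0$ is an absolute constant.
\end{corollary}

\begin{proof}
Use the monotone instance of Theorem \ref{thm:lower}(b) with $m=\gamma=1$ and $\omega_1(r)=r^2/\kappa$, and let $V=\Id-B_1$. Lemma \ref{lem:mono} shows that $V$ belongs to the class and that $\operatorname{Fix}V=Q_1$. By \eqref{vi}, $x^\circ=P_{Q_1}(-e_1)$.
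\end{proof}

Finally, Tikhonov regularization adds strong convergence, at the price of a loss in accuracy that grows as slowly as one wishes.

\begin{corollary}
Assume $(H_{eb})$. Let $0<\eps_k\le\gamma_k\le1/2$ with $\gamma_k\to0$ and $\eps_k/\gamma_k\to0$. Let $z_k$ be an $\eps_k$-solution of the problem in which $A$ and $D$ are replaced by $(1-\gamma_k)A$ and $(1-\gamma_k)D+\gamma_k\Id$. Then $z_k$ is a $6\gamma_k$-solution of Problem 1, and $(z_k)$ converges strongly to its solution of least norm.
\end{corollary}

\begin{proof}
The modified problem satisfies $(H_{eb})$. For $u\in C_m$ and $a\in Au$ we have $(1-\gamma_k)\inner{a+Du}{z_k-u}\le\eps_k+2\gamma_k$, which gives the first assertion. The solution of the modified problem is $x_k^*=J_{\tau(A+D+N_{C_m})}0$ with $\tau=(1-\gamma_k)/\gamma_k$. It converges strongly to the solution of least norm. By \eqref{strong}, $\|z_k-x_k^*\|\le\eps_k+4\sqrt{\eps_k/\gamma_k}\to0$.
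\end{proof}

\begin{remark}\
\begin{enumerate}
\item For $m=1$, the monotone instance of Section \ref{sec:lower} is \eqref{prob} with $A$ equal to the normal cone of a ball. It satisfies $(i)$ of $(H_{fitz})$ and \eqref{growth}. Thus, for $\rho=2$, any method whose error after $n$ evaluations is uniformly $O(1/\sum_{k\le n}\lambda_k)$ must have $\sum_{k\le n}\lambda_k=O(\sqrt n)$. This is the restriction that $(\lambda_n)\in\ell^2$ imposes on penalty schemes.
\item If $\Hcal$ is finite-dimensional, $X$ is a polytope and $B_1$ is piecewise affine, then $B_1+N_X$ satisfies an error bound of order $2$, by Robinson's theorem on polyhedral multifunctions \cite{Robinson}. For $m=1$, Theorem \ref{thm:minimax} therefore solves a monotone inclusion over the equilibria of any smooth, piecewise linear-quadratic, convex-concave game on polytopes with $O(\kappa/\eps)$ evaluations. The Fitzpatrick condition is not needed.
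\item The parameters of both algorithms use the moduli. The lower bounds concern the worst case over a class without a bound on the dimension, and the hard instance depends on $\eps$. Error bounds of order below $2$, such as weak sharp solutions, are not treated here.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. 248, 1315--1344 (2010)

\bibitem{ACP} Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. SIAM J. Optim. 21, 1251--1274 (2011)

\bibitem{BCbook} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

\bibitem{BSCB} B\"ohm, A., Sedlmayer, M., Csetnek, E.R., Bo\c{t}, R.I.: Two steps at a time---taking GAN training in stride with Tseng's method. SIAM J. Math. Data Sci. 4, 750--771 (2022)

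\bibitem{BCCH} Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819

\bibitem{BC14} Bo\c{t}, R.I., Csetnek, E.R.: Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. Set-Valued Var. Anal. 22, 313--331 (2014)

\bibitem{Cabot} Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. 15, 555--572 (2005)

\bibitem{CSJW} Chen, P., Shi, X., Jiang, R., Wang, J.: Penalty-based methods for simple bilevel optimization under H\"olderian error bounds. Advances in Neural Information Processing Systems 37 (2024)

\bibitem{DMSS} Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. Preprint (2025)

\bibitem{DSSS} Dvurechensky, P., Schnebel, J.C., Shtern, S., Staudigl, M.: Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2612.33041 (2026)

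\bibitem{Fercoq} Fercoq, O.: Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. Open J. Math. Optim. 4 (2023)

\bibitem{KB} Kovalev, D., Borodich, E.: On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601 (2024)

\bibitem{KG} Kovalev, D., Gasnikov, A.: The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. Advances in Neural Information Processing Systems 35 (2022)

\bibitem{LO} Lan, G., Ouyang, Y.: Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996 (2021)

\bibitem{LJJ} Lin, T., Jin, C., Jordan, M.I.: Near-optimal algorithms for minimax optimization. Conference on Learning Theory (2020)

\bibitem{MT} Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. 30, 1451--1472 (2020)

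\bibitem{Nem} Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229--251 (2004)

\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{Nesterov} Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27, 372--376 (1983)

\bibitem{OX} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1--35 (2021)

\bibitem{Popov} Popov, L.D.: A modification of the Arrow--Hurwicz method for search of saddle points. Math. Notes 28, 845--848 (1980)

\bibitem{Robinson} Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. 14, 206--214 (1981)

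\bibitem{SY} Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. 35 (2025)

\bibitem{SKM} Shafiei, A., Kungurtsev, V., Marecek, J.: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407 (2021)

\bibitem{SA} Shugart, H., Altschuler, J.M.: Min-max optimization is strictly easier than variational inequalities. Preprint (2025)

\bibitem{Tongnoi} Tongnoi, B.: The forward-backward-forward algorithm with extrapolation from the past and penalty scheme for solving monotone inclusion problems and applications. arXiv:2306.16592 (2023)

\bibitem{Tseng} Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431--446 (2000)

\bibitem{WS} Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017)

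\bibitem{ZCXZ} Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. Advances in Neural Information Processing Systems 37 (2024)

\end{thebibliography}
\end{document}
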